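\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\begin{document}

\title{An elementary analysis of the saw-tooth algorithm for maximizing the sum of two generalized Rayleigh quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An elementary analysis of the saw-tooth algorithm}
\institute{}
\maketitle

\begin{abstract}
The saw-tooth branch-and-bound algorithm of Wang, Wang and Xia maximizes the sum of two generalized Rayleigh quotients to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. We give a short, self-contained proof of this result, in which one identity for quadratic forms replaces conic duality and the S-lemma for three forms. We also correct the constant. For a search interval of length $L$, the stated bound of $\lceil L/\epsilon\rceil$ iterations is false in general. We prove the bound $2L/\epsilon$, show that the factor $2$ is best possible, and prove that the stated bound does hold if the branching points are rounded to a grid.
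\keywords{fractional programming \and Rayleigh quotient \and S-lemma \and branch and bound}
\subclass{90C32 \and 90C26 \and 90C22}
\end{abstract}

\section{Introduction}

Let $B,D,W,V$ be real symmetric $n\times n$ matrices, the last two positive definite. The problem
\[
{\rm(SRQ)}\qquad \max_{x\ne0}~\frac{x^TBx}{x^TWx}+\frac{x^TDx}{x^TVx}
\]
arises in multi-user MIMO systems \cite{PG} and in sparse Fisher discriminant analysis \cite{Zhang}. A linear change of variables and a normalization bring it to the form studied by Zhang \cite{Zhang}:
\[
{\rm(P)}\qquad \max_{\|x\|=1}~f(x)=\frac{x^TBx}{x^TWx}+x^TDx .
\]

Nguyen, Sheu and Xia \cite{NRX} reduced (P) to one variable. Let $\underline{\mu}$ and $\bar\mu$ be the minimum and the maximum of $x^TBx/x^TWx$ over $x\neq0$. Their problem is
\[
({\rm P}_1)\qquad \max_{\mu\in[\underline{\mu},\bar\mu]}~q(\mu):=\mu+g(\mu),
\]
where
\begin{equation}\label{g}
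g(\mu)=\max\{x^TDx:\ \|x\|=1,\ x^T(B-\mu W)x\ge0\}.
\end{equation}
A maximizer $x$ in (\ref{g}) has $f(x)\ge q(\mu)$, while every unit vector $x$ has $f(x)\le q(x^TBx/x^TWx)$. So (P) and (P$_1$) have the same optimal value, and an approximate solution of (P$_1$) yields one of (P) that is at least as good.

In \cite{NRX}, $q$ is evaluated by semi-definite programming (SDP) and maximized heuristically. Wang, Wang and Xia \cite{WWX} used the dual solutions to build saw-tooth upper bounds, akin to those of Piyavskii \cite{Piy} and Shubert \cite{Shu}, and obtained a branch-and-bound algorithm. Their main result \cite[Theorem 3]{WWX} asserts that it solves (P$_1$) to accuracy $\epsilon$ and stops within $\lceil R\rceil$ steps, where
\[
R=(\bar\mu-\underline{\mu})/\epsilon .
\]
Their proof lifts (\ref{g}) to an SDP, checks two Slater conditions, and applies conic duality. It then invokes, as in \cite{NRX}, Polyak's S-lemma for three quadratic forms \cite{Poly}, and derives the bounds from the resulting min-max formula. Other algorithms for (P) have appeared since \cite{WX,FV}, but we know of no other proof of this theorem.

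In this paper, we analyze the algorithm without any of these tools. The proof consists of one identity, one inequality and a count, and it quotes no outside result. It gives the accuracy guarantee and the $O(1/\epsilon)$ complexity for the unchanged algorithm, with no added hypothesis.

The exact count $\lceil R\rceil$ cannot be proved, because it is false. It is inferred in \cite{WWX} from the fact that intervals of length at most $\epsilon$ are not selected for splitting. However, bisection can leave intervals only slightly longer than $\epsilon/2$. For $R>2$ we prove the bound $\lceil 2R\rceil-4$, and we give examples with arbitrarily large $R$ that attain it. The same proof gives the theorem of \cite{WWX} with its original constant once the mid-points are rounded to a grid of mesh $\epsilon$.

Section 2 treats the evaluation of $g$, and Section 3 the upper bounds. Section 4 recalls the algorithm and proves the main theorem. The examples are in Section 5, and Section 6 concludes.

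We write $A[x]=x^TAx$, and $A\succeq0$ or $0\preceq A$ when $A$ is positive semi-definite. The extreme eigenvalues of $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$, and $\|\cdot\|$ is the Euclidean norm. We assume $\underline{\mu}<\bar\mu$, since otherwise the algorithm returns the only feasible point at once. As in \cite{WWX}, subproblems are solved exactly.

\section{Preliminaries}

In this section, we show that $g(\mu)$ is the value of the subproblem solved by the algorithm:
\[
({\rm SD}_\mu)\qquad \min\{\nu:\ D+\eta(B-\mu W)\preceq\nu I,\ \eta\ge0\}.
\]
This fact is due to \cite{NRX}. To prove it directly, we absorb the constraint $\|x\|=1$ into the objective. Only two quadratic forms remain, and an optimal multiplier can be written down.

\begin{lem}\label{lem:dual}
For $\underline{\mu}\le\mu<\bar\mu$, the minimum in $({\rm SD}_\mu)$ is attained and equals $g(\mu)$.
\end{lem}
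\begin{proof}
Put $A=B-\mu W$ and $C=g(\mu)I-D$. If $(\nu,\eta)$ is feasible and $x$ is a maximizer in (\ref{g}), then $\nu\ge D[x]+\eta A[x]\ge g(\mu)$. It remains to find $\eta\ge0$ with $C[y]\ge\eta A[y]$ for all $y$.

By (\ref{g}) and scaling,
\begin{equation}\label{imp}
A[x]\ge0\ \Longrightarrow\ C[x]\ge0 .
\end{equation}
Since $\mu<\bar\mu$, the form $A$ takes a positive value. Hence
\[
\eta:=\inf\{C[x]:\ A[x]=1\}
\]
is finite and nonnegative. The required inequality holds by scaling if $A[y]>0$, and by (\ref{imp}) if $A[y]=0$. In the remaining case we may assume $A[y]=-1$. Take any $x$ with $A[x]=1$, and a real root $t$ of $t^2-2(x^TAy)t-1=0$. Then $A[x+ty]=A[tx-y]=0$, so (\ref{imp}) gives
\[
0\le C[x+ty]+C[tx-y]=(1+t^2)\,(C[x]+C[y]).
\]
Thus $C[y]\ge-C[x]$ for all such $x$, that is, $C[y]\ge-\eta=\eta A[y]$. \qed
\end{proof}

\begin{rem}
The passage from (\ref{imp}) to a multiplier is Yakubovich's S-lemma for two forms \cite{Yak}; see also \cite{PT}. The devices used to prove it are not new. The extremal choice of $\eta$ is classical in the theory of indefinite inner products \cite[Chapter II]{Bog}, and the pair $x+ty$, $tx-y$ is the one in the rank-one decomposition of Sturm and Zhang \cite{SZ}.
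\end{rem}

\section{Saw-tooth upper bounds}

In this section, we obtain both sides of a tooth from a single inequality.

Call $c\in[\underline{\mu},\bar\mu)$ a \emph{node} once an optimal solution $(g(c),\eta_c)$ of $({\rm SD}_c)$ has been computed. Define
\[
q_c(\mu)=q(c)+(\mu-c)(1-\eta_c w),\qquad
w=\begin{cases}\lambda_{\min}(W),&\mu\ge c,\\ \lambda_{\max}(W),&\mu<c.\end{cases}
\]
The bound that \cite{WWX} assigns to the interval between nodes $a<b$ is
\[
U(a,b)=\max_{\mu\in[a,b]}\min\{q_a(\mu),q_b(\mu)\}.
\]
We will not need its closed form.

\begin{thm}\label{thm:ub}
For nodes $a<b$ and $c$, we have
\begin{align}
q(\mu)&\le U(a,b)\le q(a)+b-a &&\text{for } \mu\in[a,b],\label{cell}\\
q(\mu)&\le q(c)+\mu-c &&\text{for } \mu\in[c,\bar\mu].\label{tail}
\end{align}
\end{thm}
\begin{proof}
Let $\mu\in[\underline{\mu},\bar\mu]$ and let $x$ be a maximizer in (\ref{g}). Testing the constraint of $({\rm SD}_c)$ on $x$, and using $B[x]\ge\mu W[x]$, we get
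\[
g(c)\ge D[x]+\eta_c(B[x]-cW[x])\ge g(\mu)+\eta_c(\mu-c)W[x].
\]
As $(\mu-c)W[x]\ge(\mu-c)w$, this gives $q(\mu)\le q_c(\mu)$ for every node $c$. Moreover, $q_c(\mu)\le q(c)+\mu-c$ for $\mu\ge c$, because $\eta_cw\ge0$. Both claims follow. \qed
\end{proof}

\section{The saw-tooth branch-and-bound algorithm}

We now recall the algorithm of \cite{WWX} and bound its number of iterations. A \emph{cell} is the closed interval between two consecutive nodes. At every stage, $\mu^*$ denotes a node at which $q$ is largest.

\medskip
\noindent{\bf The algorithm of \cite{WWX}, with tolerance $\epsilon>0$}
\begin{description}
\item[Step 0.] Make $\underline{\mu}$ a node. If $\bar\mu-\epsilon\le\underline{\mu}$, return $\mu^*$. Otherwise make $\bar\mu-\epsilon$ a node and put $[a,b]=[\underline{\mu},\bar\mu-\epsilon]$.
\item[Step 1.] Split $[a,b]$ by making its mid-point a node.
\item[Step 2.] Compute $U$ for the two new cells.
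\item[Step 3.] Let $[a,b]$ be a cell with the largest $U$. If $U(a,b)\le q(\mu^*)+\epsilon$, return $\mu^*$. Otherwise go to Step 1.
\end{description}

We also consider a \emph{rounded version}, which differs only in Step 1. If the open interval $(a,b)$ meets the grid $\bar\mu-\epsilon\mathbb Z$, it uses a grid point of $(a,b)$ nearest to the mid-point instead of the mid-point itself.

An \emph{iteration} is one pass through Steps 1--3. Ties, including those among optimal multipliers, may be broken arbitrarily.

\begin{thm}\label{thm:main}
Both versions stop and return $\mu^*\in[\underline{\mu},\bar\mu]$ with
\[
q(\mu^*)\ge\max_{\mu\in[\underline{\mu},\bar\mu]}q(\mu)-\epsilon .
\]
Let $N$ be the number of iterations and $R=(\bar\mu-\underline{\mu})/\epsilon$. If $R\le2$, then $N=\lceil R\rceil-1$. If $R>2$, then
\[
N\le\begin{cases}
\lceil 2R\rceil-4&\text{for the original algorithm,}\\
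\lceil R\rceil-2&\text{for the rounded version.}
\end{cases}
\]
In particular, the two versions always stop within $2R$ and $\lceil R\rceil$ iterations, respectively.
\end{thm}
\begin{proof}
If Step 3 sends $[a,b]$ back to Step 1, then (\ref{cell}) gives
\[
q(a)+\epsilon\le q(\mu^*)+\epsilon<U(a,b)\le q(a)+b-a,
\]
so $b-a>\epsilon$. If $R\le1$, the algorithm stops in Step 0. Otherwise the initial cell has length $(R-1)\epsilon$. Hence $N=1$ for $1<R\le2$, and for $R>2$ every cell that is split is longer than $\epsilon$. In the latter case, suppose that $k$ iterations have been performed.

In the original algorithm, the $k+1$ cells are all longer than $\epsilon/2$. Thus $k+1<2(R-1)$, that is, $k\le\lceil2R\rceil-4$.

In the rounded version, every cell has a grid point as its right end. This is true initially, and it persists because a cell $[a,b]$ being split has the grid point $b-\epsilon$ in its interior. The $k$ inserted nodes are therefore distinct points $\bar\mu-j\epsilon$ with integers $1<j<R$. Thus $k\le\lceil R\rceil-2$.

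So both versions stop. At that moment the largest node $c$ satisfies $c\ge\bar\mu-\epsilon$. Let $\mu\in[\underline{\mu},\bar\mu]$. If $\mu\ge c$, then $q(\mu)\le q(c)+\epsilon\le q(\mu^*)+\epsilon$ by (\ref{tail}). Otherwise $\mu$ lies in a cell $[a,b]$, and $q(\mu)\le U(a,b)\le q(\mu^*)+\epsilon$ by (\ref{cell}) and the stopping test. \qed
\end{proof}

\begin{rem}
The use of (\ref{cell}) to exclude short cells, and of (\ref{tail}) to cover $[\bar\mu-\epsilon,\bar\mu]$, follows \cite{WWX}. Counting nodes by their separation is standard in Lipschitz optimization; see, for example, \cite{BCDG}.
\end{rem}

\section{Worst-case examples}

The following examples are not needed for Theorem \ref{thm:main}. They show that its bound for the original algorithm is attained and cannot be replaced by $\lceil R\rceil$. The first two coordinates make $q$ constant, and the other two spread the spectrum of $W$ so that the teeth are tall.

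\begin{exam}\label{ex}
Let $p\ge8$ be a power of two, $K=3p$, $\epsilon=2/(p+3)$, and
\[
B={\rm diag}(0,1,0,0),\quad W={\rm diag}(1,1,1/K,K),\quad D={\rm diag}(0,-1,-1,-1).
\]
\end{exam}
Here $[\underline{\mu},\bar\mu]=[0,1]$ and $R=(p+3)/2$.

\begin{thm}\label{thm:ex}
On Example \ref{ex}, the original algorithm performs exactly $p-1=\lceil2R\rceil-4$ iterations, however ties are broken. This exceeds $\lceil R\rceil=p/2+2$.
\end{thm}
\begin{proof}
For $0\le c<1$ and $\eta\ge0$, the matrix constraint of $({\rm SD}_c)$ reduces to
\[
\nu\ge-\eta c,\qquad \nu\ge-1+\eta(1-c).
\]
Indeed, the second inequality gives $\nu\ge-1$, which implies the conditions from the last two diagonal entries. Adding the two inequalities with weights $1-c$ and $c$ gives $\nu\ge-c$, and $(\nu,\eta)=(-c,1)$ is feasible. Hence $q(c)=0$ at every node. Substituting $\nu=-c$ shows that $\eta_c\le1$, with equality if $c>0$.

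On any cell $[a,b]$, we therefore have
\[
q_a(\mu)\ge(1-1/K)(\mu-a),\qquad q_b(\mu)=(K-1)(b-\mu).
\]
Taking $\mu=(a+Kb)/(K+1)$ yields
\[
U(a,b)\ge\frac{K-1}{K+1}\,(b-a)>\frac{p}{p+1}\,(b-a).
\]
Let $\ell=(p+1)/(p+3)$ be the length of the initial cell. When the algorithm stops, every cell has $U(a,b)\le\epsilon$, so its length is less than $\epsilon(p+1)/p=2\ell/p$. Each length has the form $\ell/2^j$, and is thus at most $\ell/p$. So there are at least $p$ cells, and $N\ge p-1$. Theorem \ref{thm:main} gives the reverse inequality. \qed
\end{proof}

For instance, $p=8$ gives $K=24$ and $\epsilon=2/11$. The algorithm then performs $7$ iterations, whereas $\lceil R\rceil=6$. As $p$ grows, $N/R$ tends to $2$, so the discrepancy does not depend on how the initial steps are counted.

\section{Conclusions}

The accuracy and the $O(1/\epsilon)$ complexity of the saw-tooth algorithm follow from elementary algebra with two quadratic forms and a count of cells. The algorithm needs at most $2(\bar\mu-\underline{\mu})/\epsilon$ iterations, and the factor $2$ cannot be lowered. The bound $\lceil(\bar\mu-\underline{\mu})/\epsilon\rceil$ stated in \cite{WWX} fails for exact mid-points and holds for rounded ones.

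\end{document}
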